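\documentclass[pre,onecolumn]{revtex4}

\usepackage{bm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qedbox}{\hfill$\square$}

\begin{document}

\title{Zakharov-Shabat Operator with Circular Gaussian White Noise: \\
A Short Proof of the Lyapunov Exponent and Density of States Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Kazakopoulos and Moustakas found closed forms for the Lyapunov exponent
and the average density of states of the non-Hermitian Zakharov-Shabat
operator with a circularly symmetric complex Gaussian white-noise
potential. We prove both formulas by applying It\^{o}'s formula to two
explicit functions of one variable. No Fokker-Planck equation, ergodic
theorem or Green function is needed. The exponent is obtained almost
surely, for every spectral parameter and every fixed nonzero initial
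vector. The number of eigenvalues per unit length, in a bounded region
whose boundary has zero area, converges in $L^1$. This holds for the
scattering problem and for fixed separated or periodic boundary
conditions. For real white noise we recover the exponent on the imaginary
axis.
\end{abstract}

\maketitle

\section{Introduction}

Light pulses in an optical fiber with anomalous dispersion are modelled by
the attractive non-linear Schr\"{o}dinger equation
$i\partial_x u+\partial_t^2u+2|u|^2u=0$. The solitons that emerge from an
input pulse $u(t)$ are labelled by the non-real eigenvalues $z=\xi+i\eta$
of the Zakharov-Shabat (ZS) problem \cite{ZS},
\begin{equation}
\begin{pmatrix} i\partial_t & u^*(t)\\ -u(t) & -i\partial_t\end{pmatrix}
\bm{\Psi}=z\bm{\Psi},\qquad
\bm{\Psi}=\begin{pmatrix}\psi_1\\ \psi_2\end{pmatrix}.
\label{zs}
\end{equation}
A long random signal produces many solitons, and their distribution is
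described by the density of states (DOS) of (\ref{zs}).

Kazakopoulos and Moustakas \cite{KM} calculated this density, together with
the Lyapunov exponent, when $u$ is circularly symmetric complex Gaussian
white noise. In this paper we give a short and complete proof of their two
formulas, stated as Theorem~\ref{main} below. The proof also shows that the
DOS is self-averaging, and that it is the same for scattering, separated
and periodic boundary conditions.

The derivation in \cite{KM} has two parts. The first writes a Fokker-Planck
equation for the modulus and phase of $\psi_1/\psi_2$ and finds a
stationary solution. Relaxation to this solution and self-averaging are
then invoked to obtain the exponent. The second part derives a Thouless
formula \cite{Thouless} from two matrix Green functions. It needs a
separate argument that the exponent does not depend on the initial vector,
and it discards a boundary term which has poles at the eigenvalues. Later
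work on random ZS potentials has treated the radiation spectrum \cite{DP}
and the creation of the first bound state \cite{Derevyanko}.

For non-Hermitian Jacobi matrices, a Thouless formula was proved by
Goldsheid and Khoruzhenko \cite{GK}; see also \cite{DJZ,DD} for related
models. Following Widom, they count eigenvalues by taking the Laplacian of
the logarithm of one component of a solution. The difficulty is to show
that this component is not much smaller than the whole solution. They
overcome it with Furstenberg's theory and large deviations for products of
random matrices. Dumaz and Labb\'{e} \cite{DL} have recently constructed
self-adjoint Dirac operators with white-noise potential and proved the
convergence of their DOS, which is constant on the real line.

We keep from \cite{KM} the reduction to the fraction $p$ of the intensity
carried by $\psi_1$, and from \cite{GK} the way of counting eigenvalues.
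The rest is replaced by two identities. The first, Eq.~(\ref{poisson}),
shows that the logarithm of the intensity is a linear function of time, up
to a martingale and a bounded term. This is the classical device of solving
a Poisson equation \cite{GL,Bhattacharya}, and here the solution can simply
be written down. The second, Eq.~(\ref{squares}), bounds the mean of
$|\ln p|$ by completing two squares. It takes the place of both the Green
functions of \cite{KM} and the large deviations of \cite{GK}.

\section{Lyapunov Exponent and DOS}
\label{sec:main}

Circular white noise of strength $D>0$ is the derivative $u=dW/dt$ of
$W=(W_1+iW_2)/\sqrt2$, where $W_1,W_2$ are independent real Brownian
motions of variance $Dt$. Thus $dW\,dW^*=D\,dt$ and $(dW)^2=0$. As in
\cite{KM}, we read (\ref{zs}) in the Stratonovich sense:
\begin{equation}
d\psi_1=-iz\psi_1\,dt+i\psi_2\circ dW^*,\qquad
d\psi_2=iz\psi_2\,dt+i\psi_1\circ dW .
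\label{strat}
\end{equation}
Let $\bm S(t,z)$ be the transfer matrix, so that
$\bm\Psi(t)=\bm S(t,z)\bm\Psi(0)$. The system is traceless, so
$\det\bm S=1$. We remove the noise by conjugating with
$\bm G(t)=\bm S(t,0)$, a standard step (compare \cite{DL}). The matrix
$\bm X=\bm G^{-1}\bm S$ solves the ordinary linear equation
$\partial_t\bm X=-iz\,\bm G^{-1}\mathrm{diag}(1,-1)\,\bm G\bm X$, whose
coefficients are continuous. This defines $\bm S$ for all $z$ at once, as
an entire function of $z$.

In the scattering problem the pulse is set to zero outside $[0,T]$. There
$\psi_1\propto e^{-izt}$ and $\psi_2\propto e^{izt}$. For $\eta>0$ a
solution is therefore square integrable exactly when
$\psi_2(0)=\psi_1(T)=0$, and for $\eta<0$ the two components change roles.
Hence the eigenvalues are the zeros of $S_{11}(T,\cdot)$ in the upper
half-plane and the zeros of $S_{22}(T,\cdot)$ in the lower half-plane.

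One may instead pose (\ref{zs}) on $[0,T]$. Separated boundary conditions
require $\bm\Psi(0)\in\mathbb C\bm\alpha$ and
$\bm\beta^{\mathsf T}\bm\Psi(T)=0$, with fixed nonzero
$\bm\alpha,\bm\beta\in\mathbb C^2$. The eigenvalues are then the zeros of
$\bm\beta^{\mathsf T}\bm S(T,\cdot)\bm\alpha$. For periodic conditions they
are the zeros of $2-\mathrm{Tr}\,\bm S(T,\cdot)$. In each case
$N_T(\Omega)$ denotes the number of eigenvalues in $\Omega\subset\mathbb C$,
each counted with the order of the zero.

\begin{theorem}
\label{main}
Let $u$ be circular white noise of strength $D>0$, and put
\begin{equation}
\kappa(\eta)=\frac D2\left(\frac{2\eta}{D}\coth\frac{2\eta}{D}-1\right),
\qquad
\rho(\eta)=\frac{2}{\pi D}\,
\frac{\frac{2\eta}{D}\coth\frac{2\eta}{D}-1}{\sinh^2\frac{2\eta}{D}},
\label{formulas}
\end{equation}
extended by continuity to $\eta=0$.

(i) For every $z=\xi+i\eta$ and every fixed $\bm\Psi(0)\neq0$,
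\[
\lim_{T\to\infty}\frac1{2T}\ln\left(|\psi_1(T)|^2+|\psi_2(T)|^2\right)
=\kappa(\eta)
\]
almost surely and in mean square.

(ii) For the scattering problem, and for fixed separated or periodic
boundary conditions,
\[
\lim_{T\to\infty}\E\left|\frac{N_T(\Omega)}{T}
-\int_\Omega\rho(\eta)\,d\xi\,d\eta\right|=0
\]
for every bounded Borel set $\Omega$ whose boundary has zero area. In
particular, $\rho$ is the average DOS.
\end{theorem}

The substitution $t\to Dt$, $z\to z/D$ reduces everything to $D=1$, which
we assume in all proofs. The letter $C$ denotes constants that depend only
on a bound for $|\eta|$ and on the boundary conditions.

\subsection{Circular complex Gaussian potential}
\label{sec:circular}

Write
\[
R=|\psi_1|^2+|\psi_2|^2>0,\qquad p=|\psi_1|^2/R,\qquad q=1-p .
\]
Converting (\ref{strat}) to It\^{o} form adds the term
$-\frac12\psi_j\,dt$ to $d\psi_j$. It\^{o}'s formula then gives
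\[
d|\psi_1|^2=R\,[(2\eta p+q-p)\,dt+dm],\qquad
d|\psi_2|^2=R\,[(-2\eta q+p-q)\,dt-dm],
\]
where $dm=2\,\mathrm{Im}(\psi_1\psi_2^*\,dW)/R$, so that $m$ is a
martingale with $(dm)^2=2pq\,dt$. The noise cancels in the sum, and we
obtain
\begin{equation}
d\ln R=2\eta(p-q)\,dt,\qquad dp=(q-p+4\eta pq)\,dt+dm .
\label{Rp}
\end{equation}
Consequently, for any smooth function $f$ on $[0,1]$,
\begin{equation}
df(p)=\mathcal Lf\,dt+f'\,dm,\qquad
\mathcal Lf=(pqf')'+4\eta\,pqf' .
\label{ito}
\end{equation}

The operator $\mathcal L$ is of first order, with constant coefficients, in
the quantity $pqf'$. This suggests defining $h$ by $h(0)=0$ and
\[
pq\,h'(p)=g(p),\qquad g(p)=p-\frac{1-e^{-4\eta p}}{1-e^{-4\eta}} ,
\]
with $g=0$ when $\eta=0$. The function $g$ is smooth in $(p,\eta)$ and
vanishes at $p=0$ and $p=1$. Hence $h$ is smooth in $(p,\eta)$ as well, and
$|h|,|h'|\le C$ on $[0,1]$. Using $2/(1-e^{-4\eta})=1+\coth2\eta$, we find
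\begin{equation}
\mathcal Lh=g'+4\eta g=1+4\eta p-\frac{4\eta}{1-e^{-4\eta}}
=2\eta(p-q)-2\kappa ,
\label{poisson}
\end{equation}
where $\kappa=\eta\coth2\eta-\frac12$ is the constant in (\ref{formulas}).
By (\ref{Rp}) and (\ref{ito}), this says that
\begin{equation}
\ln\frac{R(T)}{R(0)}=2\kappa T+h(p(T))-h(p(0))-Y(T),\qquad
Y(T)=\int_0^Th'(p)\,dm .
\label{decomposition}
\end{equation}
The martingale $Y$ satisfies $\E Y(T)^2\le CT$, so
\begin{equation}
\E\left(\ln\frac{R(T)}{R(0)}-2\kappa T\right)^2\le CT
\qquad (T\ge1).
\label{L2}
\end{equation}
Doob's inequality gives
$\E\sum_{n\ge0}4^{-n}\sup_{t\le2^n}Y(t)^2<\infty$, and therefore
$Y(T)/T\to0$ almost surely. This proves part (i).

Differentiating twice gives
$\kappa''=4(2\eta\coth2\eta-1)/\sinh^22\eta$. Thus
\begin{equation}
\rho=\frac1{2\pi}\Delta\kappa,\qquad
\Delta=\partial_\xi^2+\partial_\eta^2 ,
\label{thouless}
\end{equation}
and part (ii) is the assertion that the Thouless formula holds. We prove it
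for the scattering problem in Appendix~\ref{app:thouless}, and for the
other boundary conditions in Appendix~\ref{app:bc}.

\subsection{Real Gaussian potential}

The same argument gives the other closed-form exponent of \cite{KM}; this
subsection is not used in the proof of Theorem~\ref{main}. Let $W$ be a
real Brownian motion of variance $Dt$, and let $z=i\eta$. We claim that the
almost sure limit in part (i) is then
\begin{equation}
\kappa_{\rm r}=\eta\,I_1(\eta/D)/I_0(\eta/D),
\label{real}
\end{equation}
where $I_n(x)=\pi^{-1}\int_0^\pi e^{x\cos2s}\cos2ns\,ds$ are the modified
Bessel functions.

Take $D=1$. The vector $(\psi_1,-i\psi_2)$ obeys a real linear system. The
intensities of its real and imaginary parts add, so we may assume that it
is real and write it as $\sqrt R\,(\cos\theta,\sin\theta)$. Then
$d\ln R=2\eta\cos2\theta\,dt$ and $d\theta=-\eta\sin2\theta\,dt+dW$. Define
$h$ by $h(0)=0$ and
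\[
h'(\theta)=4e^{-\eta\cos2\theta}\int_0^\theta
(\eta\cos2s-\kappa_{\rm r})\,e^{\eta\cos2s}\,ds .
\]
By (\ref{real}) the integral vanishes at $\theta=\pi$. So $h'$ is odd and
$\pi$-periodic, and $h$ and $h'$ are bounded. Moreover,
$\frac12h''-\eta\sin2\theta\,h'=2\eta\cos2\theta-2\kappa_{\rm r}$. Hence
(\ref{decomposition}) holds with $\kappa_{\rm r},\theta,W$ in place of
$\kappa,p,m$, and the claim follows as before.

\section{Discussion}

The value of $\kappa$ has a simple origin. Equation (\ref{poisson}) is of
first order in $g$, but $g$ must vanish at both ends of $[0,1]$, and only
one constant $\kappa$ allows this. Once $g$ is written down, the law of $p$
and its relaxation never need to be studied. The independence of the
initial vector and the self-averaging are both contained in
(\ref{decomposition}). The only further probabilistic input for the
scattering DOS is Lemma~\ref{small} below. Since all the estimates hold at
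finite $T$, they also give the error bound (\ref{rate}), which is valid for
test functions whose support meets the real axis.

Reference \cite{KM} also discusses a large-$\xi$ expansion for real noise
and the distribution of the norming constants $b_z$. These are separate
questions from Theorem~\ref{main}, and we have not addressed them.

\appendix

\section{Thouless Formula}
\label{app:thouless}

In both appendices $u$ is circular white noise with $D=1$. Equation
(\ref{L2}) controls the length of $\bm\Psi$, whereas the eigenvalues are
the zeros of one of its components. The following bound connects the two.

\begin{lemma}
\label{small}
For every $z$, every fixed $\bm\Psi(0)\ne0$ and every $T\ge1$, both
$\E|\ln p(T)|$ and $\E|\ln q(T)|$ are at most $2+4|\eta|$.
\end{lemma}

\noindent\emph{Proof.} For $T-1\le t<T$, put $s=T-t$ and
\[
f(t,p)=\ln(p+s^2),\qquad y=\frac{s}{p+s^2},\qquad
r=\frac{p}{p+s^2}\in[0,1].
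\]
With primes denoting $p$-derivatives, we have $\partial_tf=-2y$, $pf'=r$,
$r'=y^2$ and $py^2=r(1-r)$. Therefore
\begin{align}
(\partial_t+\mathcal L)f&=-2y+qy^2-r+4\eta qr\nonumber\\
&=(1-y)^2+(1-r)^2-2+4\eta qr\;\ge\;-2-4|\eta| .
\label{squares}
\end{align}
The derivatives of $f$ are bounded on $[T-1,t]\times[0,1]$ for each $t<T$,
and $f(T-1,p)\ge0$. It\^{o}'s formula thus gives
$\E f(t,p(t))\ge-2-4|\eta|$. Now let $t\uparrow T$. Since $f\le\ln2$,
Fatou's lemma yields $\E\ln p(T)\ge-2-4|\eta|$, which is the claim because
$p\le1$. By (\ref{Rp}), $q$ obeys the same equation as $p$ with $\eta,m$
replaced by $-\eta,-m$, so the same bound holds for $q$. \qedbox

\medskip

Take $\bm\Psi(0)$ to be the $k$th coordinate vector. Then $|S_{1k}|^2=Rp$
and $|S_{2k}|^2=Rq$. By (\ref{L2}) and Lemma~\ref{small}, each entry
$F(z)=S_{jk}(T,z)$ satisfies
\begin{equation}
\E\,\bigl|\ln|F(z)|-\kappa(\eta)T\bigr|\le C\sqrt T\qquad(T\ge1).
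\label{key}
\end{equation}

Let $F$ be any random entire function satisfying (\ref{key}). Almost surely
$F(0)\neq0$, so $F$ does not vanish identically. Its zeros $z_n$, repeated
according to their order, then obey the classical identity \cite{Ransford}
\[
\sum_n\varphi(z_n)=\frac1{2\pi}\int\ln|F|\,\Delta\varphi\;d\xi\,d\eta
\]
for every smooth, compactly supported $\varphi$. (This is
$\Delta\ln|z|=2\pi\delta$, applied at each zero.) On the other hand,
(\ref{thouless}) and integration by parts give
$\int\varphi\rho=\frac1{2\pi}\int\kappa\,\Delta\varphi$. Subtracting, and
using Fubini's theorem and (\ref{key}), we get
\begin{equation}
\E\left|\frac1T\sum_n\varphi(z_n)-\int\varphi\rho\;d\xi\,d\eta\right|
\le\frac{C}{\sqrt T}\int|\Delta\varphi|\;d\xi\,d\eta ,
\label{rate}
\end{equation}
where $C$ depends on the support of $\varphi$.

If $\Omega$ is bounded and its boundary has zero area, there are such test
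functions with $\varphi_-\le1_\Omega\le\varphi_+$ and
$\int(\varphi_+-\varphi_-)\rho$ arbitrarily small. So the number of zeros
of $F$ in $\Omega$, divided by $T$, tends to $\int_\Omega\rho$ in $L^1$.
Apply this to $S_{11}$ on $\Omega\cap\{\eta>0\}$ and to $S_{22}$ on
$\Omega\cap\{\eta<0\}$, and add. This proves Theorem~\ref{main}(ii) for the
scattering problem. \qedbox

\section{Other Boundary Conditions}
\label{app:bc}

For separated or periodic conditions, the eigenvalues are the zeros of a
function of the form
\[
F(z)=c_0+\sum_{j,k}c_{jk}S_{jk}(T,z),
\]
with constant coefficients and at least one $c_{jk}\ne0$. By
Appendix~\ref{app:thouless}, it suffices to prove (\ref{key}) for this $F$
and $T\ge2$. Put $Z=\ln|F(z)|-\kappa T$ and $Z^+=\max(Z,0)$. Since
$\kappa\ge0$, the triangle inequality gives
$Z^+\le C+\sum_{j,k}\bigl|\ln|S_{jk}|-\kappa T\bigr|$, and so
$\E Z^+\le C\sqrt T$. As $|Z|=2Z^+-Z$, it remains to show that
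$\E Z\ge-C\sqrt T$.

We use Herman's subharmonicity trick \cite{Herman}. Multiply the noise on
some interval by a constant $\zeta$ with $|\zeta|=1$. This does not change
its law. By (\ref{strat}), it multiplies the entries $21$ and $12$ of the
transfer matrix of that interval by $\zeta$ and $\zeta^{-1}$, and leaves
the diagonal entries unchanged. So $F(z)$ becomes
$a_-\zeta^{-1}+a_0+a_+\zeta$, with random coefficients that do not depend
on $\zeta$. For any polynomial $P$, the mean of $\ln|P|$ over the unit
circle is at least $\ln|P(0)|$. Applying this to
$a_\pm+a_0\zeta+a_\mp\zeta^2$ and taking expectations, we obtain
\begin{equation}
\E\ln|F(z)|\ge\E\ln|a_\pm| .
\label{herman}
\end{equation}
The two averages may be interchanged because $\E Z^+<\infty$.

If $c_{21}$ or $c_{12}$ is nonzero, take the interval to be $[0,T]$. Then
$a_+=c_{21}S_{21}$ and $a_-=c_{12}S_{12}$. Otherwise take it to be
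$[0,T/2]$, and write $\bm S(T,z)=\bm B\bm A$, where $\bm A$ and $\bm B$ are
the transfer matrices of the first and second halves. Each has the law of
$\bm S(T/2,z)$, and now $a_+=c_{11}B_{12}A_{21}$ and
$a_-=c_{22}B_{21}A_{12}$. In both cases, the bound (\ref{key}) for single
entries gives $\E\ln|a_\pm|\ge\kappa T-C\sqrt T$ for at least one choice of
sign. Together with (\ref{herman}), this completes the proof of
Theorem~\ref{main}. \qedbox

\end{document}
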